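# Bandit Slate Problems with Unknown Dependence on Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the non-stochastic slate problem, in which a learner repeatedly places $s$ of $K$ actions in $s$ positions and observes only the losses of the pairs it chose. Over $T$ rounds, known algorithms have regret $O(s\sqrt{KT})$ in general, and $O(\sqrt{sKT})$ if the learner is promised that positions are irrelevant. We ask whether the promise is needed. Against an oblivious adversary, up to logarithmic factors, it is not. We give one efficient algorithm whose regret against every mixture of slates $\mathbf X$ is $\tilde O((1+\|\mathbf X\|)\sqrt{sKT})$ with high probability, where $\|\cdot\|$ is the Frobenius norm. In particular, if the positions form $r$ classes of interchangeable ones, the regret is $\tilde O(\sqrt{rsKT})$, with neither $r$ nor the classes known. For $K\ge4s$ and $T\ge rK/s$ this is optimal up to logarithms. Against adaptive adversaries the promise does matter: for $K\ge 4s$ and $T\ge K/s$, we determine the trade-off between the unordered and ordered guarantees up to logarithms. Our algorithm combines multiplicative weights with random learning rates, and its analysis uses graph sparsification.

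## 1 Introduction

In the slate model of Kale, Reyzin and Schapire [10], the learner selects $s$ out of $K$ actions on each of $T$ rounds and sees the loss of each selected action. The model comes in two versions. In the **unordered** version, an action has the same loss wherever it is placed. In the **ordered** version, every (position, action) pair has its own loss. They give an algorithm for each, and note that treating the unordered problem as an ordered one worsens their bound by a factor of about $\sqrt s$.

A publisher displaying advertisements must therefore decide beforehand which problem it faces, and often neither description is right. The tiles of a grid may be interchangeable with each other, but not with the slots of a sidebar. Which positions are alike is a fact about the users, and the publisher may not know it. Can a learner pay only for as much order as turns out to matter?

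We show that it can, if the losses are fixed in advance. To measure how much order matters, we compare the learner with **mixtures** of slates, represented by their matrices of marginal probabilities. A single ordered slate has Frobenius norm $\sqrt s$. A slate shown in uniformly random order has norm $1$, and a slate shuffled within $r$ classes of positions has norm $\sqrt r$. Our regret against each mixture scales with its norm. Up to logarithms, this one guarantee contains both no-policy bounds of [10] and the optimal rates between them. It also gives the optimal rate when an ad can only do worse lower on the page.

One key idea is to give every pair a random price, drawn once, and a learning rate inversely proportional to that price. The learner then has small regret against cheap mixtures. We prove that, for a fixed loss matrix, optimizing over cheap mixtures is nearly the same as optimizing over mixtures of small norm. A second idea is to raise the learning rates only after the learner has earned enough negative regret to pay for doing so. When it has not, a convexity argument shows that the current rates suffice.

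**Previous Work.** Audibert, Bubeck and Lugosi [1] removed the logarithms from the no-policy bounds of [10], obtaining $O(\sqrt{sKT})$ and $O(s\sqrt{KT})$. We know of no earlier bound better than the latter when the classes of positions are unknown.

Bounds that scale with the norm of the comparator are well known with full information [6, 16]. Van der Hoeven, Cutkosky and Luo [9] obtain them with bandit feedback, for decision sets containing a ball around the origin and with an extra factor of the dimension. With finitely many arms, adaptation is often impossible. Zhu and Nowak [18] show that one cannot adapt optimally to an unknown number of best arms, although random subsampling is nearly optimal when that number is known. See also Lattimore [13].

Marinov and Zimmert [14] rule out adapting to the number of switches against adaptive adversaries. Zhang [17] recently achieved it against oblivious adversaries using randomly drawn learning rates, which is the closest precedent for our random prices. We also borrow coordinate-wise learning rates [5], implicit exploration [12, 15], optimistic bonuses [2], and the use of accumulated gains to justify a change of strategy [3, 16]. Our sparsification argument follows the decompose-and-sample method of Benczúr and Karger [4], which Goel, Kapralov and Khanna [8] used to find perfect matchings. Here the sampled solution must also have no larger loss than the original.

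## 2 Statement of the problem and main results

**Notation.** Let $1\le s\le K$ and $d=sK$. The letter $e$ ranges over the $d$ pairs $(i,j)$ of a position and an action. For $s\times K$ matrices, let $\mathbf X\bullet\mathbf Y=\sum_eX_eY_e$ and $\|\mathbf X\|^2=\mathbf X\bullet\mathbf X$. Given a failure probability $\delta\in(0,1)$, put
$$\lambda=\ln(6dT^2/\delta).$$
The notation $\tilde O$ hides powers of $\lambda$.

**Problem Statement.** A *slate* is a one-to-one map $\pi$ from positions to actions, and $\mathbf M^\pi$ is the $0/1$ matrix with ones at the pairs $(i,\pi(i))$. In round $t$, the adversary picks $\mathbf L(t)\in[0,1]^{s\times K}$. The learner, who knows $T$, picks a slate $\pi(t)$, observes the entries $L_{i,\pi(t)(i)}(t)$, and pays their sum. (Losses in $[-1,1]$, as in [10], reduce to this case by rescaling.) We consider two kinds of adversary:

- **Oblivious.** All the loss matrices are fixed before the game.
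- **Adaptive.** $\mathbf L(t)$ may depend on $\pi(1),\dots,\pi(t-1)$.

The losses have *$r$ classes* if the positions can be partitioned into $r$ sets such that rows in the same set are equal in every round. They are *unordered* if this holds with $r=1$. They are *monotone* if $L_{1j}(t)\le\dots\le L_{sj}(t)$ for all $j$ and $t$.

**Competing with mixtures.** The convex hull $\mathcal M$ of the matrices $\mathbf M^\pi$ consists of the nonnegative matrices with row sums $1$ and column sums at most $1$. Its points can be efficiently decomposed into slates (see [10]). For $\mathbf X\in\mathcal M$, define
$$\mathrm{Regret}_T(\mathbf X)=\sum_{t=1}^T\mathbf L(t)\bullet(\mathbf M^{\pi(t)}-\mathbf X).$$
The usual regret is $\mathrm{Regret}_T=\max_\pi\mathrm{Regret}_T(\mathbf M^\pi)$.

**Our results.** The main theorem assumes no structure in the losses.

**Theorem 2.1.** *There is an efficient algorithm, given only $s,K,T,\delta$, such that against any oblivious adversary, with probability at least $1-\delta$, simultaneously for all $\mathbf X\in\mathcal M$,*
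$$\mathrm{Regret}_T(\mathbf X)\le O\!\left(\lambda^2\ln(2s)\,(1+\|\mathbf X\|)\sqrt{sKT}\right).$$

**Corollary 2.2.** *On the same event, this algorithm satisfies all of the following bounds.*

| Losses | $\mathrm{Regret}_T$ |
|---|---|
| Unordered | $\tilde O(\sqrt{sKT})$ |
| $r$ classes | $\tilde O(\sqrt{rsKT})$ |
| Monotone, with $T\ge K/s$ | $\tilde O\big(\min\{(s^2KT^2)^{1/3},\ s\sqrt{KT}\}\big)$ |
| Arbitrary | $\tilde O(s\sqrt{KT})$ |

Up to logarithms, the second row improves on $s\sqrt{KT}$ by a factor of $\sqrt{s/r}$, and the third improves on it when $T\ll s^2K$. In the first and last rows, the specialized algorithms have better logarithmic factors. The polynomial factors are optimal:

**Theorem 2.3.** *Let $K\ge4s$, and fix any algorithm. If $1\le r\le s$ and $T\ge rK/s$, some oblivious adversary with $r$ classes forces $\mathbb E[\mathrm{Regret}_T]\ge\sqrt{rsKT}/64$, even if the classes are announced. If $T\ge K/s$, some oblivious monotone adversary forces expected regret $\Omega(\min\{(s^2KT^2)^{1/3},s\sqrt{KT}\})$.*

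Finally, obliviousness cannot be dropped from Theorem 2.1.

**Theorem 2.4.** *Let $B>0$.*

*(a) Let $K\ge4s$ and $T\ge K/s$. If an algorithm has expected regret at most $B$ against all oblivious unordered adversaries, then some adaptive adversary forces it to have expected regret $\Omega(\min\{sT,\ s^2KT/B\})$.*

*(b) There is an efficient algorithm, given $s,K,T,\delta,B$, such that against any adaptive adversary, with probability at least $1-\delta$, the regret is $\tilde O(B+rsKT/B)$. Here $r$ is the least number of classes of the realized losses.*

Taking $r=1$ and $r=s$ in (b) shows that (a) is tight up to logarithms for $\sqrt{sKT}\le B\le s\sqrt{KT}$. For example, when $T\ge sK$, insisting on the optimal unordered rate raises the ordered regret against adaptive adversaries to about $s^{3/2}\sqrt{KT}$. If $r$ is known, then $B=\sqrt{rsKT}$ recovers the optimal rate, still without knowledge of the classes.

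## 3 Algorithms for oblivious adversaries

### 3.1 Main algorithmic ideas

We will use a standard inequality. If $\xi_1,\xi_2,\ldots\in[0,a]$, and $\mathbb E_t$ denotes expectation given the past, then with probability at least $1-e^{-\lambda}$,
$$\sum_{t\le\tau}\xi_t\le2\sum_{t\le\tau}\mathbb E_t[\xi_t]+a\lambda\qquad\text{for all }\tau.\tag{1}$$
This follows from $e^z\le1+2z$ on $[0,1]$ and the maximal inequality for nonnegative supermartingales.

Before the game, draw independent uniform variables $U_e\in[0,1]$, and let $u_e=U_e+1/s$. The **price** of a mixture $\mathbf Y\in\mathcal M$ is
$$\mathbf u\bullet\mathbf Y=1+\mathbf U\bullet\mathbf Y.$$
Pair $e$ will have learning rate $\eta/u_e$. Some rates are large, but their sum is small. Indeed $1/u_e\le s$ and $\mathbb E[1/u_e]=\ln(1+s)\le\lambda$, so by (1), with probability at least $1-e^{-\lambda}$,
$$W:=\sum_e1/u_e\le3d\lambda.\tag{2}$$

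The basic algorithm is given in Figure 1. It projects using the weighted relative entropy
$$\mathbf{RE}(\mathbf Y\,\|\,\mathbf x)=\sum_e\frac1{\eta_e}\Big(Y_e\ln\frac{Y_e}{x_e}-Y_e+x_e\Big).$$

---

**Algorithm** `PricedMW`$(\eta)$, for $0<\eta\le1/(2s)$

**Initialization:** Set $\eta_e=\eta/u_e$ and $\hat x_e(1)=1/d$ for all $e$.

**For** $t=1,2,\dots$:

1. Set $\mathbf x(t)=\arg\min_{\mathbf x\in\mathcal M}\mathbf{RE}(\mathbf x\,\|\,\hat{\mathbf x}(t))$.
2. Display a random slate $\pi(t)$ with $\mathbb E_t[\mathbf M^{\pi(t)}]=\mathbf x(t)$.
3. Set $\hat L_e(t)=\dfrac{L_e(t)M_e^{\pi(t)}}{x_e(t)+\eta_e}$ and $b_e(t)=\dfrac{\eta_e}{x_e(t)+\eta_e}$.
4. Set $\hat x_e(t+1)=x_e(t)\exp\big(-\eta_e(\hat L_e(t)-2b_e(t))\big)$.

---

Figure 1: Multiplicative Weights with Random Prices

After $\tau$ rounds of a run, let $R(\mathbf Y)$ be the regret against $\mathbf Y$ over those rounds. The learner can compute the estimate
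$$\hat R(\mathbf Y)=\sum_{t\le\tau}\big(\mathbf L(t)\bullet\mathbf M^{\pi(t)}-\hat{\mathbf L}(t)\bullet\mathbf Y\big).$$
The next theorem bounds the regret. It also shows that $R$ is very negative exactly when $\hat R$ is.

**Theorem 3.1.** *Fix prices satisfying (2), and let*
$$\mathrm{Err}(\mathbf Y)=\lambda\big(\mathbf u\bullet\mathbf Y/\eta+30\eta dT+2s\big).$$
*Against any adaptive adversary, with probability at least $1-3de^{-\lambda}$, for all $\tau\le T$ and $\mathbf Y\in\mathcal M$,*
$$2\hat R(\mathbf Y)-2\,\mathrm{Err}(\mathbf Y)\ \le\ R(\mathbf Y)\ \le\ \hat R(\mathbf Y)+\mathrm{Err}(\mathbf Y)\ \le\ 2\,\mathrm{Err}(\mathbf Y).$$

*Proof.* We first control the estimates, omitting the round index. All $x_e$ are positive. With $z=\eta_eL_eM^\pi_e/x_e$, we have $\eta_e\hat L_e\le z/(1+z)\le\ln(1+z)$. Hence
$$\mathbb E_t[e^{\eta_e\hat L_e}]\le e^{\eta_eL_e}.$$
Also $\mathbb E_t[\hat L_e]\ge L_e-b_e$ and $\mathbb E_t[\eta_e\hat L_e^2]\le b_e$. Since $e^{-y}\le1-y+y^2$ for $y\ge-1$,
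$$\mathbb E_t[e^{-\eta_e\hat L_e}]\le e^{-\eta_e(L_e-2b_e)}.$$
Apply the maximal inequality to the resulting $2d$ supermartingales, multiply by $Y_e/\eta_e$, and sum over $e$. Writing $\mathbf b=\sum_{t\le\tau}\mathbf b(t)$, we get, except with probability $2de^{-\lambda}$,
$$-2\mathbf b\bullet\mathbf Y-\frac\lambda\eta\mathbf u\bullet\mathbf Y\ \le\ R(\mathbf Y)-\hat R(\mathbf Y)\ \le\ \frac\lambda\eta\mathbf u\bullet\mathbf Y.\tag{3}$$
Let $Q=\sum_{t\le\tau}\mathbf b(t)\bullet\mathbf M^{\pi(t)}$. Since $\mathbf b(t)\bullet\mathbf x(t)\le\eta W$, inequality (1) gives $Q\le2\eta WT+s\lambda$, except with probability $e^{-\lambda}$.

Now let $\mathbf g(t)=\hat{\mathbf L}(t)-2\mathbf b(t)$. Direct calculation gives
$$\mathbf g(t)\bullet(\mathbf x(t)-\mathbf Y)=\mathbf{RE}(\mathbf Y\|\mathbf x(t))-\mathbf{RE}(\mathbf Y\|\hat{\mathbf x}(t+1))+\mathbf{RE}(\mathbf x(t)\|\hat{\mathbf x}(t+1)).$$
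We have $\eta_e\le1/2$, so $\eta_eg_e(t)\ge-1$. The last term is therefore at most
$$\sum_e\eta_ex_e(t)g_e(t)^2\le\mathbf b(t)\bullet\mathbf M^{\pi(t)}+4\eta W.$$
The Pythagorean inequality for Bregman projections gives $\mathbf{RE}(\mathbf Y\|\mathbf x(t))\le\mathbf{RE}(\mathbf Y\|\hat{\mathbf x}(t))$. So the other terms telescope to at most
$$\mathbf{RE}(\mathbf Y\|\hat{\mathbf x}(1))\le\frac{(\ln d-1)\,\mathbf u\bullet\mathbf Y+2}{\eta}\le\frac\lambda\eta\mathbf u\bullet\mathbf Y,$$
where we used $u_e\le2$ and $\mathbf u\bullet\mathbf Y\ge1$. Finally,
$$\mathbf g(t)\bullet\mathbf x(t)\ge(\mathbf L(t)-\mathbf b(t))\bullet\mathbf M^{\pi(t)}-2\eta W.$$
Summing over rounds,
$$\hat R(\mathbf Y)+2\mathbf b\bullet\mathbf Y\le\frac\lambda\eta\mathbf u\bullet\mathbf Y+2Q+6\eta WT\le\mathrm{Err}(\mathbf Y).\tag{4}$$
The upper bounds follow from (3), (4) and $\mathbf b\ge0$. For the lower bound, substitute $2\mathbf b\bullet\mathbf Y\le\mathrm{Err}(\mathbf Y)-\hat R(\mathbf Y)$ into (3). ∎

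### 3.2 Prices and norms

We now show that a constraint on the price acts like a constraint on the squared norm. Let $\alpha=\lceil C\lambda\rceil$, where $C\ge 9$ is a sufficiently large absolute constant. In both lemmas, it is essential that $\mathbf L$ is fixed before the prices are drawn.

**Lemma 3.2.** *Fix $\mathbf L\in\mathbb R^{s\times K}$, $k\ge1$, and $\mathbf X\in\mathcal M$ with $\|\mathbf X\|^2\le k$. With probability at least $1-e^{-\lambda}$, some $\mathbf Y\in\mathcal M$ has price at most $\alpha k$ and $\mathbf L\bullet\mathbf Y\le\mathbf L\bullet\mathbf X$.*

*Proof.* Add a dummy row with $X_{0j}=1-\sum_{i\ge1}X_{ij}$ and $L_{0j}=U_{0j}=0$. Norms and prices continue to refer to the original rows. View $\mathbf X$ as a weighted bipartite graph on $n=s+K+1\le e^\lambda$ vertices. Every vertex except the dummy has weighted degree $1$, and any nonnegative weighting with the same degrees gives a point of $\mathcal M$.

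*Step 1: split the graph.* Start with all vertices in one piece. While the subgraph induced by some piece has a cut of weight less than $1/8$, split the piece along that cut. Suppose we end with $q$ pieces. The total weight $w$ between pieces is at most $(q-1)/8$.

The boundary weights of the pieces sum to $2w$, so at most $(q-1)/2$ of them exceed $1/2$. Thus at least $(q-1)/2$ pieces avoid the dummy and have boundary weight at most $1/2$. If such a piece has $a$ rows and $a'$ columns, its internal weight is at least $\max(a,a')-1/2\ge\max(a,a')/2$. By Cauchy–Schwarz, the squares of its $aa'$ entries sum to at least $1/4$. Consequently
$$w\le(q-1)/8\le\|\mathbf X\|^2\le k.\tag{5}$$
Let $E$ be the set of edges of positive weight inside pieces. We will change only these.

*Step 2: create slack in the loss.* Consider vectors $\mathbf D$ on $E$ that sum to zero at every vertex and satisfy $|D_e|\le X_e$. Choose one minimizing $\sum_EL_eD_e$, and call the minimum $-\Lambda$. By linear programming duality, there are vertex potentials $\phi_i,\psi_j$ such that $L'_{ij}=L_{ij}-\phi_i-\psi_j$ satisfies
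$$\sum_EX_e|L'_e|=\Lambda.$$
The losses $\mathbf L$ and $\mathbf L'$ give the same value to every vector with zero vertex sums. Put $X'_e=X_e+D_e/2$, which lies in $[X_e/2,\,3X_e/2]$.

*Step 3: sample.* Let $m=\alpha/9$. For $e\in E$, put $p_e=1$ if $e$ is a dummy edge, and otherwise
$$p_e=\min\{1,\ mX_e(1+|L'_e|/\Lambda)\},$$
with $0/0=0$. Let $Z_e=X'_e\,\mathbf 1[U_e\le p_e]/p_e$. These variables are independent, with means $X'_e$.

Suppose fixed coefficients $c_e$ satisfy $\sum_E|c_e|X_e\le\mu$, and $|c_e|X_e/p_e\le\beta$ whenever $p_e<1$. The nonconstant terms $c_eZ_e$ then have range at most $3\beta/2$ and total variance at most $9\beta\mu/4$. Bernstein's inequality gives
$$\Pr\Big[\Big|\sum_Ec_e(Z_e-X'_e)\Big|>\frac\mu{20}\Big]\le2\exp\Big(-\frac{\mu}{2000\beta}\Big).\tag{6}$$
We apply (6) in two ways.

- For each cut of each piece, let $\mu$ be its weight and $\beta=1/m$. Take $\mathbf c$ to be the indicator of its edges, and also that indicator signed according to which side contains the row endpoint.
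- If $\Lambda>0$, take $c_e=L'_e$ and also $c_e=|L'_e|$, with $\mu=\Lambda$ and $\beta=\Lambda/m$. If $\Lambda=0$, then $\mathbf L'$ vanishes on $E$ and these two deviations are zero.

A weighted graph with $n$ vertices and minimum cut $\kappa>0$ has at most $n^{2h}$ cuts of weight at most $h\kappa$, for each positive integer $h$ [11]. So the pieces together have at most $n^{2h+2}$ cuts with weight in $[h/8,(h+1)/8)$. The total failure probability is at most
$$4\sum_{h\ge1}n^{2h+2}e^{-mh/16000}+4e^{-m/2000}\le\tfrac12e^{-\lambda}$$
for large enough $C$. Assume that no failure occurs.

*Step 4: repair the degrees.* Regard vectors on $E$ as flows from rows to columns. Across a cut of weight $\mu$ in a piece, the net flow of $\mathbf X'-\mathbf Z$ is at most $\mu/20$ in absolute value. The $\mathbf Z$-weight of that cut is at least $\mu/2-\mu/20=9\mu/20$. By the max-flow min-cut theorem in its supply–demand form [7], there is a vector $\mathbf f$ on $E$ with the same vertex sums as $\mathbf X'-\mathbf Z$ and with $|f_e|\le Z_e/9$.

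Let $\mathbf Y=\mathbf Z+\mathbf f$ on $E$, and $\mathbf Y=\mathbf X$ elsewhere. This weighting is nonnegative and has the same degrees as $\mathbf X$. On $E$ we have $\mathbf Y-\mathbf X=\mathbf D/2+(\mathbf Z-\mathbf X')+\mathbf f$, and so
$$\mathbf L\bullet(\mathbf Y-\mathbf X)=\sum_EL'_e(Y_e-X_e)\le-\frac\Lambda2+\frac\Lambda{20}+\frac19\Big(\frac32+\frac1{20}\Big)\Lambda\le0.$$

It remains to bound the price. On $E$, we have $U_eY_e\le\frac53X_e\mathbf 1[U_e\le p_e]$. The sum of $X_e\mathbf 1[U_e\le p_e]$ over non-dummy edges of $E$ has mean at most $m(\|\mathbf X\|^2+1)\le2mk$. By a Chernoff bound it is at most $4mk$, except with probability $e^{-2m/3}\le\frac12e^{-\lambda}$. By (5), the price of $\mathbf Y$ is then at most $1+k+\frac{20}3mk\le\alpha k$. ∎

**Lemma 3.3.** *Fix $\mathbf L\in\mathbb R^{s\times K}$ and $k\ge24\lambda$. With probability at least $1-e^{-\lambda}$, for every $\mathbf Y\in\mathcal M$ of price at most $k/4$, some $\mathbf X\in\mathcal M$ has $\|\mathbf X\|^2\le k$ and $\mathbf L\bullet\mathbf X\le\mathbf L\bullet\mathbf Y$.*

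*Proof.* Let $v$ be the least loss of a mixture with $\|\mathbf X\|^2\le k$. Such mixtures exist, since the uniform one has squared norm $s/K$. We must show that every point of the convex set $\mathcal C=\{\mathbf Y\in\mathcal M:\mathbf L\bullet\mathbf Y<v\}$ has price above $k/4$.

Assume $\mathcal C$ is nonempty, and let $\mathbf A$ be the point of least norm in its closure. Then $\|\mathbf A\|^2\ge k$, and $\mathbf A\bullet\mathbf Y\ge\|\mathbf A\|^2$ for all $\mathbf Y\in\mathcal C$. The sum $S=\sum_e\max(A_e-U_e,0)$ has independent terms in $[0,1]$ and mean $\|\mathbf A\|^2/2$. By a Chernoff bound, $S\le\frac34\|\mathbf A\|^2$, except with probability $e^{-\|\mathbf A\|^2/24}\le e^{-\lambda}$. In that case every $\mathbf Y\in\mathcal C$ satisfies
$$\mathbf u\bullet\mathbf Y>\mathbf U\bullet\mathbf Y\ge\mathbf A\bullet\mathbf Y-S\ge k/4.\qquad∎$$

### 3.3 Competing with all mixtures

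Theorem 3.1 and Lemma 3.2 would suffice if we knew the norm of the comparator. The algorithm in Figure 2 instead maintains a guess $\rho$. Each round needs one convex program, one linear program and one decomposition into slates, all of polynomial size. We ignore numerical precision.

---

**Bandit Algorithm for Slates with Unknown Dependence on Order**

**Initialization:** Draw the prices $\mathbf u$. Set $G=\lambda\sqrt{\alpha dT}$.

**For** epochs $\rho=1,2,4,\dots$, until $T$ rounds have been played:

1. Set $\eta=\rho\sqrt{\alpha/(dT)}$. If $\eta>1/(2s)$, play arbitrary slates in all remaining rounds.
2. Otherwise, run a fresh copy of `PricedMW`$(\eta)$ with the prices $\mathbf u$.
3. After each round, test whether this copy has $\hat R(\mathbf Y)\le-165G\rho$ for every $\mathbf Y\in\mathcal M$ of price at most $\alpha\rho^2$. If so, end the epoch.

---

Figure 2: The Algorithm of Theorem 2.1

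We now prove Theorem 2.1. Since the adversary is oblivious, the total loss matrix of each interval of rounds is independent of the prices. For each interval and each integer $1\le k\le s$, apply Lemma 3.2 to a best mixture of squared norm at most $k$, and apply Lemma 3.3 if $k\ge24\lambda$. Also require (2), and apply Theorem 3.1 to each of the at most $T$ epochs, conditionally on the past. The total failure probability is at most
$$(2sT^2+1+3dT)e^{-\lambda}\le\delta.$$

Assume that nothing fails. The conclusions of both lemmas then hold on every interval, for all mixtures and all admissible integers $k$. Values $k>s$ are covered because every mixture has squared norm at most $s$.

Fix an epoch $\rho$ that runs `PricedMW`, and let $R$ denote regret within it. Since $s\le\sqrt d$,
$$\mathrm{Err}(\mathbf Y)\le G\Big(\frac{\mathbf u\bullet\mathbf Y}{\alpha\rho}+32\rho\Big).$$
By Lemma 3.2 and Theorem 3.1, at every moment of the epoch, $\|\mathbf X\|^2\le k$ implies $R(\mathbf X)\le2G(k/\rho+32\rho)$ for each positive integer $k$. Hence
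$$R(\mathbf X)\le66G\rho\quad\text{if }\|\mathbf X\|\le\rho,\tag{7}$$
$$R(\mathbf X)\le68Ga^2/\rho\quad\text{if }\|\mathbf X\|\le a\text{ and }a\ge\rho.\tag{8}$$
If the test ends the epoch, then Lemma 3.2 and the inequality $R\le\hat R+\mathrm{Err}$ give
$$R(\mathbf X)\le-132G\rho\quad\text{if }\|\mathbf X\|\le\rho.\tag{9}$$

Next we show that a guess that is too small does little harm. We claim that over the whole epoch,
$$R(\mathbf X)\le1009\sqrt\alpha\,G\|\mathbf X\|\quad\text{if }\|\mathbf X\|>\rho.\tag{10}$$
For $\|\mathbf X\|\le\sqrt\alpha\rho$, this follows from (8). Otherwise, discard the last round of the epoch, which contributes at most $s\le G$. If no rounds remain, we are done.

On the remaining rounds, the test did not succeed. So some $\mathbf Y$ of price at most $\alpha\rho^2$ has $\hat R(\mathbf Y)>-165G\rho$. The lower bound in Theorem 3.1 gives $R(\mathbf Y)\ge-396G\rho$. Lemma 3.3, with $k=4\alpha\rho^2$, then yields $\mathbf X_0\in\mathcal M$ with
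$$\|\mathbf X_0\|\le2\sqrt\alpha\rho,\qquad R(\mathbf X_0)\ge-396G\rho.$$
Let $\theta=\sqrt\alpha\rho/\|\mathbf X\|<1$. The mixture $(1-\theta)\mathbf X_0+\theta\mathbf X$ has norm at most $3\sqrt\alpha\rho$. Since $R$ is affine, (8) gives
$$(1-\theta)R(\mathbf X_0)+\theta R(\mathbf X)\le612\alpha G\rho.$$
Thus $\theta R(\mathbf X)\le1008\alpha G\rho$. Dividing by $\theta$ and restoring the last round proves (10).

An epoch with $\eta>1/(2s)$ also satisfies (7) and (10), because its regret is at most $sT\le2\eta dT\le2G\rho$.

Finally, fix $\mathbf X$ and sum over epochs. There are $O(\ln(2s))$ epochs with $\rho<\|\mathbf X\|$, and each is bounded by (10). Now consider the epochs with $\rho\ge\|\mathbf X\|$.

- If there is exactly one, it has $\rho\le\max(1,2\|\mathbf X\|)$, and (7) applies.
- If there are several, all but the last satisfy (9). If the last has guess $\rho$, it contributes at most $66G\rho$, and its predecessor contributes at most $-66G\rho$. So their total is nonpositive.

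Since $\sqrt\alpha\,G=O(\lambda^2\sqrt{sKT})$, Theorem 2.1 follows. ∎

### 3.4 Classes and monotone losses

To prove Corollary 2.2, we replace the best slate $\pi^\star$ by a mixture of small norm.

With $r$ classes, shuffle the actions of $\pi^\star$ uniformly within each class. This leaves the loss unchanged. A class of size $h$ contributes $h^2$ entries equal to $1/h$, so $\|\mathbf X\|^2=r$ and the regret is $\tilde O(\sqrt{rsKT})$. The unordered and arbitrary cases are $r=1$ and $r=s$.

This argument uses only the average loss matrix $\frac1T\sum_t\mathbf L(t)$. If rows of that matrix in the same class differ entrywise by at most $\varepsilon$, the bound increases by just $\varepsilon sT$.

For monotone losses and $T\ge K/s$, let $h=\lceil(s^2K/T)^{1/3}\rceil\le s$. Let $\mathbf X$ be the average of the cyclic shifts of $\pi^\star$ by $0,\dots,h-1$ places towards position $1$. Then $\|\mathbf X\|^2=s/h$. In each shift, only the at most $h-1$ actions that wrap around can become worse. Therefore
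$$\mathrm{Regret}_T\le\tilde O\big(s\sqrt{KT/h}\big)+(h-1)T=\tilde O\big((s^2KT^2)^{1/3}\big).$$
The bound for arbitrary losses gives the other term of the minimum. ∎

## 4 Lower bounds and adaptive adversaries

The adversaries below are randomized. Fixing their random choices suitably gives deterministic adversaries of the same kind that force at least the same expected regret.

### 4.1 Oblivious adversaries

We prove Theorem 2.3 by the change-of-measure method of [2]. Divide the positions into $r$ consecutive classes of sizes $s_c\le2s/r$. Let $\varepsilon=\frac1{16}\sqrt{rK/(sT)}\le\frac1{16}$, and fix numbers $\beta_c\in[\frac14+\varepsilon,\frac34]$.

Draw a uniformly random slate $\sigma$. Let $\mu_{cj}=\beta_c-\varepsilon$ if $\sigma$ places $j$ in class $c$, and $\mu_{cj}=\beta_c$ otherwise. In each round, draw independent uniform $\xi_j\in[0,1]$, and set $L_{ij}=\mathbf 1[\xi_j\le\mu_{cj}]$ for $i$ in class $c$. The displayed actions are distinct, so the observed losses are independent.

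Let $N_{cj}$ count the rounds in which $j$ is displayed in class $c$, and let $c(i)$ be the class of position $i$. The expected regret against $\sigma$ is
$$\varepsilon\sum_i\big(T-\mathbb E[N_{c(i),\sigma(i)}]\big).$$

Fix $i$, put $c=c(i)$, and condition on the other values of $\sigma$. Then $j=\sigma(i)$ is uniform over at least $K/2$ actions. Let $P_j$ be the law of the observed history, and let $P_0$ be its law when the discount for $(c,j)$ is removed. The average of $\mathbb E_0[N_{cj}]$ over $j$ is at most
$$2s_cT/K\le\min\{T/2,\ 4sT/(rK)\}.$$
All means lie in $[\frac14,\frac34]$, so the chain rule gives $\mathrm{KL}(P_0\|P_j)\le\frac{16}3\varepsilon^2\mathbb E_0[N_{cj}]$. By the inequalities of Pinsker and Jensen,
$$\mathbb E[N_{c,\sigma(i)}]\le\frac T2+T\sqrt{\frac83\varepsilon^2\cdot\frac{4sT}{rK}}\le\frac{3T}4.$$
The expected regret is thus at least $\varepsilon sT/4=\sqrt{rsKT}/64$.

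For the monotone bound, take $r=\lfloor\min\{s,(sT/K)^{1/3}\}\rfloor$ and $\beta_c=\frac14+c\varepsilon$. These choices are allowed, since $1\le r\le sT/K$ and $r\varepsilon\le1/16$. Now $\mu_{cj}\le\beta_c\le\mu_{c+1,j}$, so every realized loss matrix is monotone. Substituting $r$ gives the claim. ∎

### 4.2 Adaptive adversaries

We first prove Theorem 2.4(a). The adversary hides a good pair in each position, and withdraws its advantage once the learner has examined it closely. Set
$$n=\lceil(2048B/(sK))^2\rceil,\qquad\Delta=\frac1{4\sqrt n}.$$
It suffices to force regret $\Omega(sT/\sqrt n)$. If $n>T/4$, this follows from Theorem 2.3 with $r=1$. So assume $n\le T/4$.

In the base environment $P_0$, actions $1,\dots,s$ have constant loss $\frac12-\Delta$. Every other action has an independent fair $0/1$ loss in each round, the same in all positions. Let $N_{ij}$ count the displays of pair $(i,j)$. This environment is oblivious and unordered, so
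$$\Delta\sum_i\sum_{j>s}\mathbb E_0[N_{ij}]\le B.\tag{11}$$
The adaptive adversary draws a uniformly random slate $\sigma$ of actions greater than $s$. It behaves like the base environment, except that each pair $(i,\sigma(i))$ has Bernoulli losses of mean $\frac12-2\Delta$ until it has been displayed $n$ times.

Let $\Gamma_\sigma$ be the likelihood ratio of the observed history with respect to $P_0$. Each of the first $n$ observations of a hidden pair multiplies it by $1\pm4\Delta$. Under $P_0$, this factor has mean $1$ and second moment $1+1/n$. For two slates $\sigma,\sigma'$, the product $\Gamma_\sigma\Gamma_{\sigma'}$ therefore becomes a martingale if we divide it by $1+1/n$ at each such observation of a common pair. Each common pair has at most $n$ such observations, so
$$\mathbb E_0[\Gamma_\sigma\Gamma_{\sigma'}]\le\exp\big(|\{i:\sigma(i)=\sigma'(i)\}|\big).$$

Let $P_{ij}$ be the law of the history given $\sigma(i)=j$, and draw $\sigma,\sigma'$ independently under this condition. Reveal the other entries of $\sigma'$ one at a time. Each agrees with $\sigma$ with conditional probability at most $1/(K-2s+1)\le1/s$. Hence
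$$\mathbb E_0\big[(dP_{ij}/dP_0)^2\big]\le e\Big(1+\frac{e-1}s\Big)^s\le e^e<16.$$
The inequalities of Cauchy–Schwarz and Markov give $P_{ij}[N_{ij}\ge n]\le4\sqrt{\mathbb E_0[N_{ij}]/n}$. Average over the $s(K-s)\ge sK/2$ pairs, using Jensen's inequality and (11). The expected fraction of hidden pairs that ever lose their advantage is at most
$$4\sqrt{\frac{2B}{\Delta nsK}}\le\frac14.$$

Measure each loss relative to $\frac12-\Delta$. A hidden pair has mean $-\Delta$ while its advantage lasts, and $\Delta$ afterwards. So the expected total for $\sigma$ is at most $-\Delta sT/2$. The learner obtains a negative mean on at most $sn$ displays, so its expected total is at least $-\Delta sn$. The expected regret is at least $\Delta sT/4$, as required.

For part (b), draw the prices and run `PricedMW` with $\eta=B/(dT)$. If this $\eta$ exceeds $1/(2s)$, then $sT\le2B$ and any algorithm suffices.

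We need a bound on prices that holds for all losses at once. There are at most $d^h$ submatrices of $\mathbf U$ of size $h\times h$. Each has all entries above $3\lambda/h$ with probability at most $e^{-3\lambda h}$. So, except with probability $\sum_{h\ge1}e^{-2\lambda h}\le e^{-\lambda}$, every $h\times h$ submatrix, for every $h$, contains an entry at most $3\lambda/h$.

Take the best slate in hindsight. Within each class, rematch its actions to the positions greedily, always taking the cheapest remaining pair. The resulting slate is still optimal, and its price is at most $1+3r\lambda(1+\ln s)$. By (2) and Theorem 3.1, with probability at least $1-(3d+2)e^{-\lambda}\ge1-\delta$, the regret is
$$\tilde O(r/\eta+\eta dT+s)=\tilde O(B+rsKT/B).\qquad∎$$

## 5 Conclusions and Future Work

Against an oblivious adversary, a slate learner need not be told whether order matters, or which positions are alike. Random learning rates give regret that scales with the Frobenius norm of the comparator, up to logarithms. Against an adaptive adversary, there is a polynomial trade-off between the unordered and ordered guarantees.

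Two directions remain. The first is to find the true logarithmic cost of adaptation, since we have optimized neither logarithms nor constants. The second is to treat other combinatorial decision sets. The main use of the structure of slates in Theorem 2.1 is Lemma 3.2, and it would be interesting to know which other polytopes satisfy such a lemma.

## References

[1] AUDIBERT, J.-Y., BUBECK, S., AND LUGOSI, G. Regret in online combinatorial optimization. *Mathematics of Operations Research 39*, 1 (2014).

[2] AUER, P., CESA-BIANCHI, N., FREUND, Y., AND SCHAPIRE, R. E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput. 32*, 1 (2002).

[3] AUER, P., AND CHIANG, C.-K. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. In *COLT* (2016).

[4] BENCZÚR, A. A., AND KARGER, D. R. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In *STOC* (1996).

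[5] BUBECK, S., DEVANUR, N. R., HUANG, Z., AND NIAZADEH, R. Online auctions and multi-scale online learning. In *EC* (2017).

[6] CUTKOSKY, A., AND ORABONA, F. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT* (2018).

[7] GALE, D. A theorem on flows in networks. *Pacific J. Math. 7* (1957).

[8] GOEL, A., KAPRALOV, M., AND KHANNA, S. Perfect matchings via uniform sampling in regular bipartite graphs. In *SODA* (2009).

[9] VAN DER HOEVEN, D., CUTKOSKY, A., AND LUO, H. Comparator-adaptive convex bandits. In *NeurIPS* (2020).

[10] KALE, S., REYZIN, L., AND SCHAPIRE, R. E. Non-stochastic bandit slate problems. In *NIPS* (2010).

[11] KARGER, D. R., AND STEIN, C. A new approach to the minimum cut problem. *J. ACM 43*, 4 (1996).

[12] KOCÁK, T., NEU, G., VALKO, M., AND MUNOS, R. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS* (2014).

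[13] LATTIMORE, T. The Pareto regret frontier for bandits. In *NIPS* (2015).

[14] MARINOV, T. V., AND ZIMMERT, J. The Pareto frontier of model selection for general contextual bandits. In *NeurIPS* (2021).

[15] NEU, G. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS* (2015).

[16] STREETER, M., AND MCMAHAN, H. B. No-regret algorithms for unconstrained online convex optimization. In *NIPS* (2012).

[17] ZHANG, M. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547 (2026).

[18] ZHU, Y., AND NOWAK, R. On regret with multiple best arms. In *NeurIPS* (2020).
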